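# Differentially Private Conformal Prediction at the Minimax Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can be made differentially private without splitting the sample. The cost of privacy is then naturally measured by the distance from the private interval to the non-private, full-data oracle interval. For regularized empirical risk minimization with a $\gamma$-Hölder score quantile function, Wu et al. (2026) bound this distance by a term of order $(\varepsilon+\log n/(n\varepsilon))^\gamma$, assuming that the in-sample scores are nearly i.i.d. We remove that assumption and show that the minimax rate is
$$\min\left\{(n\varepsilon)^{-\gamma},\ n^{-(1+\gamma)/2}\varepsilon^{-1}\right\}.$$
The rate is attained by a purely private procedure that fits the model once, does not know $\gamma$, and has finite-sample coverage $1-\alpha$ for every distribution. The matching lower bound applies to all private procedures. Without any regularity condition on the distribution, the distance is $O_P(1/(n\varepsilon))$ for almost every $\alpha$. The main tool is a dimension-free bound on the spacings between the in-sample scores of a stable algorithm.

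## 1 Introduction

Predictions made from sensitive records should come with a measure of uncertainty and should not disclose the records. Conformal prediction (CP) meets the first requirement through prediction sets with finite-sample coverage (Vovk et al., 2005; Lei et al., 2018). Differential privacy (DP) meets the second by limiting the influence of each individual on the output (Dwork and Roth, 2014).

Early private conformal methods calibrate on a held-out sample (Angelopoulos et al., 2022; Romanus and Molinari, 2025). Two recent papers use all observations for both training and calibration. Cho and Awan (2026) identify the coverage that follows from DP alone and obtain nominal coverage asymptotically under regularity conditions. Wu et al. (2026) propose differentially private conformal prediction (DPCP), which calibrates at the reduced level $e^{-\varepsilon_1}(\alpha-\delta)$, where $(\varepsilon_1,\delta)$ is the training budget. They prove coverage under two assumptions on the selected threshold.

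Wu et al. also study efficiency. For empirical risk minimization (ERM), they bound the symmetric difference between DPCP and the oracle interval, in probability, at the rate
$$\left(\varepsilon+\frac{\log n}{n\varepsilon}\right)^\gamma .\tag{1}$$
To our knowledge this is the best available bound for a private full-data method. It requires $\varepsilon\to0$ and is never below $(\log n/n)^{\gamma/2}$. It assumes that the vector of in-sample scores is close in total variation to an i.i.d. vector. It also uses the observed scores as candidate thresholds, whereas the privacy proof requires a fixed grid.

Related approximation problems have been studied separately. Ndiaye (2022), Lee and Zhang (2025) and Razafindrakoto et al. (2026) approximate full CP through stability, without privacy. Asi and Duchi (2020) relate the private error for a statistic, such as the sample median, to its local modulus of continuity. Tzamos et al. (2020) give optimal rates for the population median under a density lower bound. These results do not control the spacings of dependent in-sample scores, which govern the cost of private calibration.

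This paper determines the optimal replacement for (1). The contributions are as follows.

- We construct *bracketed DPCP*, an end-to-end private ERM interval with coverage $1-\alpha$ under exchangeability alone. It needs no factor $e^{-\varepsilon_1}$.
- We prove an oracle inequality for every distribution and every dimension. It yields the rate $1/(n\varepsilon)$ for almost every $\alpha$.
- Under the Hölder condition we prove matching upper and lower bounds, with no logarithmic gap. Table 1 compares them with (1).
- We show that calibration at the reduced level and calibration after splitting are both suboptimal when $\varepsilon\gg n^{-1/2}$.

| Privacy budget | Wu et al. (2026) | Minimax rate (Theorem 5) |
|---|---|---|
| $\varepsilon$ constant | not covered | $n^{-(1+\gamma)/2}$ |
| $\varepsilon=n^{-a}$, $0<a<1/2$ | $n^{-a\gamma}$ | $n^{a-(1+\gamma)/2}$ |
| $\varepsilon=n^{-a}$, $1/2\le a<1$ | $n^{-(1-a)\gamma}(\log n)^\gamma$ | $n^{-(1-a)\gamma}$ |

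*Table 1: Distance to the oracle interval.*

Section 2 collects background, Section 3 describes the procedure, and Section 4 states its privacy, coverage and efficiency guarantees. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

This section fixes notation and recalls the facts about CP and DP that we use.

### 2.1 Conformal Prediction

Let $n\ge2$, $N=n+1$, $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ and $\mathcal D_m=(Z_1,\dots,Z_m)$. We observe $\mathcal D_n$ and $X_N$ and predict $Y_N$. For $\alpha\in(0,1)$, put
$$p=1-\alpha,\qquad k=\lceil pN\rceil .$$
Among any $N$ numbers, at most $N-j$ are strictly larger than $j$ of the others. Hence the last of $N$ exchangeable scores exceeds the $j$-th smallest of the others with probability at most $1-j/N$.

For $v_1,\dots,v_m\in[0,1]$, we extend the order statistics by $v_{(l)}=0$ for $l\le0$ and $v_{(l)}=1$ for $l>m$. For i.i.d. uniform variables $U_1,\dots,U_N$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
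$$\Pr\Big(\max_{1\le l\le N}|U_{(l)}-l/N|>t\Big)\le2e^{-2Nt^2}.\tag{2}$$

### 2.2 Differential Privacy

Two datasets of size $n$ are adjacent if they differ in one entry. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal A(\mathcal D)\in F)\le e^\varepsilon\Pr(\mathcal A(\mathcal D')\in F)+\delta$$
for all adjacent $\mathcal D,\mathcal D'$ and all events $F$. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

We use three standard facts (Dwork and Roth, 2014). First, privacy parameters add under adaptive composition. Second, if $\mathcal D$ and $\mathcal D'$ differ in at most $G$ entries, then
$$\Pr(\mathcal A(\mathcal D')\in F)\ge e^{-G\varepsilon}\Pr(\mathcal A(\mathcal D)\in F)-G\delta .\tag{3}$$
Third, suppose a penalty changes by at most one between adjacent datasets. Selecting a candidate with probability proportional to $\exp(-\varepsilon\cdot\text{penalty}/2)$ is then $\varepsilon$-DP (McSherry and Talwar, 2007).

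## 3 Bracketed Differentially Private Conformal Prediction

We first specify the learning problem, then the quantile mechanism, and finally the prediction set.

### 3.1 Problem Setup

We work in the ERM setting of Wu et al. (2026, Section 4.3). Unless stated otherwise, the $Z_i$ are i.i.d. with law $P$. For every $z=(x,y)$, the loss $\ell_z(\vartheta)=\ell(y,\mu(x;\vartheta))$ is convex and $\rho L$-Lipschitz in $\vartheta\in\mathbb R^d$, and $\mu(x;\cdot)$ is $L$-Lipschitz. The regularizer $\Omega:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex. For a dataset of size $n$ or $N$, let $\hat\vartheta(\mathcal D)$ minimize
$$J(\vartheta;\mathcal D)=\frac1n\sum_{z\in\mathcal D}\ell_z(\vartheta)+\Omega(\vartheta).$$
Write $\hat\vartheta_m=\hat\vartheta(\mathcal D_m)$ and
$$R(z,\vartheta)=|y-\mu(x;\vartheta)|,\qquad \tau=\frac{2\rho L}{\lambda n},\qquad \beta=\frac{\rho L^2}{\lambda n}.$$
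Let $R^o$ be the $k$-th smallest of $R(Z_i,\hat\vartheta_N)$, $i\le N$. The oracle interval of Wu et al. is
$$C^o_\alpha=\big[\mu(X_N;\hat\vartheta_N)-R^o,\ \mu(X_N;\hat\vartheta_N)+R^o\big].$$
It is not private, and it uses the unobserved response $Y_N$. The error of a prediction set $C$ is the Lebesgue measure
$$\Delta(C)=\operatorname{Leb}(C\,\triangle\,C^o_\alpha).$$

The released model is $\tilde\vartheta=\hat\vartheta_n+\zeta$, with $\zeta$ independent of the data. The noise enters our bounds through
$$\nu=\sup_{\vartheta,x_1,\dots,x_N}\mathbb E\max_{i\le N}|\mu(x_i;\vartheta+\zeta)-\mu(x_i;\vartheta)|.$$
Since $\hat\vartheta_n$ has sensitivity $\tau$ (Lemma 8), two standard choices are available.

- **Pure noise** has density proportional to $\exp(-\varepsilon_1\|\zeta\|/\tau)$ and is $\varepsilon_1$-DP (Chaudhuri et al., 2011). Here $\|\zeta\|$ is Gamma with shape $d$ and scale $\tau/\varepsilon_1$, so $\nu\le2d\beta/\varepsilon_1$.
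- **Gaussian noise** has coordinate standard deviation $\sigma=\tau\sqrt{2\log(1.25/\delta)}/\varepsilon_1$ and is $(\varepsilon_1,\delta)$-DP for $\varepsilon_1<1$. Here $\nu\le L\sigma\sqrt d$. If $\mu$ is linear in $\vartheta$, then also $\nu\le L\sigma\sqrt{2\log(2N)}$.

### 3.2 Private Bracketing of a Quantile

The usual accuracy bound for the exponential mechanism contains the logarithm of the grid size. To avoid it, we shrink an interval around the quantile repeatedly. After an initial stage, each stage uses only eight cells, and the budget doubles from one stage to the next.

Let $\Pi_I$ denote projection onto an interval $I$. For scores $v\in[0,1]^n$, an integer $l$ and a cell $c=[c^-,c^+]\subseteq I\subseteq[0,1]$, define
$$\operatorname{dist}_{I,l}(c)=\min\big\{s\in\{0,1,\dots\}:\ \Pi_Iv_{(l-s)}\le c^+,\ \ \Pi_Iv_{(l+s)}\ge c^-\big\}.$$

**Algorithm 1: Private bracketing.**

*Input:* scores $v\in[0,1]^n$, an integer rank $r$, and a budget $\varepsilon_2\in(0,1]$.

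1. Set $K=\lceil\log_4n\rceil$, $M_0=n$ and $M_1=\dots=M_K=8$. For $0\le j\le K$, set
$$\eta_j=2^{-j-1}\varepsilon_2,\qquad m_j=\Big\lceil\frac4{\eta_j}\log\big(4^{j+2}M_j\big)\Big\rceil .$$
2. Start with $I=[0,1]$. For $j=0,K,K-1,\dots,1$, in this order:
   - divide $I$ into $M_j$ closed cells of equal length;
   - for each $l\in\{r-m_j,\,r+m_j\}$, draw a cell $c$ with probability proportional to $\exp(-\eta_j\operatorname{dist}_{I,l}(c)/4)$;
   - replace $I$ by the smallest interval containing both cells.
3. Return the right endpoint $\hat q$ of $I$.

The penalty is of the inverse sensitivity type (Asi and Duchi, 2020). Repeated private localization appears in mean estimation (Biswas et al., 2020) and in noisy binary search (Huang et al., 2021). Cho and Awan (2026) also return a right endpoint to protect coverage.

### 3.3 The Prediction Set

Let $\phi(t)=t/(1+t)$, with $\phi^{-1}(1)=\infty$. This increasing $1$-Lipschitz map normalizes the scores without requiring a bound on the responses.

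**Algorithm 2: Bracketed DPCP.**

1. Compute $\tilde\vartheta$ and $r=\lceil pN+2/\varepsilon_2\rceil$. If $r>N$, return $\widehat C_\alpha=\mathbb R$.
2. Apply Algorithm 1 to $v_i=\phi(R(Z_i,\tilde\vartheta))$, $i\le n$, to obtain $\hat q$.
3. Return $\widehat C_\alpha=\{y:\ |y-\mu(X_N;\tilde\vartheta)|\le\phi^{-1}(\hat q)+2\beta\}$.

The closest method is DPCP, which pays for reusing the data by a level shift of order $\varepsilon_1$. Algorithm 2 instead adds $2\beta=O(1/n)$ to the radius, a device from stable CP (Ndiaye, 2022; Lee and Zhang, 2025). Cho and Awan (2026) use a related stability buffer on the rank scale.

## 4 Theoretical Guarantees

We treat privacy, coverage and efficiency in turn. The main results are Theorems 3 and 5.

### 4.1 Privacy Guarantee

Each grid in Algorithm 1 depends on the data only through earlier private outputs, so composition applies.

**Theorem 1.** *Algorithm 1 is $\varepsilon_2$-DP. If the released model is $(\varepsilon_1,\delta)$-DP, then the model and $\hat q$ are jointly $(\varepsilon_1+\varepsilon_2,\delta)$-DP, and so is the prediction set.*

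### 4.2 Coverage Guarantees

The first part of the next theorem concerns Algorithm 2. The second concerns arbitrary private learners. It shows that Assumptions 1 and 2 of Wu et al. are unnecessary once their quantile mechanism is replaced by Algorithm 1.

**Theorem 2.** *Let $Z_1,\dots,Z_N$ be exchangeable.*

1. *Algorithm 2 satisfies $\Pr(Y_N\in\widehat C_\alpha)\ge1-\alpha$.*
2. *Let $\mathcal A$ be any $(\varepsilon_1,\delta)$-DP learner with $\delta<\alpha$, and let $R$ be any score with values in $[0,1]$. Put $\alpha_1=e^{-\varepsilon_1}(\alpha-\delta)$ and suppose $r=\lceil(1-\alpha_1)N+2/\varepsilon_2\rceil\le N$. Algorithm 1, applied to the in-sample scores, satisfies $\Pr\big(R(Z_N,\mathcal A(\mathcal D_n))\le\hat q\big)\ge1-\alpha$.*

### 4.3 Efficiency Analysis

Let $\vartheta^*$ minimize the population objective
$$J_P(\vartheta)=\mathbb E[\ell_Z(\vartheta)-\ell_Z(0)]+\Omega(\vartheta),$$
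which is finite for every $P$. Let $Q$ be the quantile function of $R(Z,\vartheta^*)$. Define the slope of $Q$ at level $p$ and resolution $t>0$ by
$$H_P(t)=\sup_{0<u<1}\frac{|Q(u)-Q(p)|\wedge1}{|u-p|+t}.$$
This is at most $1/t$, even when the score distribution has atoms or gaps.

**Theorem 3.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $P$, $d$, $n\ge2$, $\varepsilon_2\in(0,1]$ and $B>0$,*
$$\mathbb E\Big[\big(\Delta(\widehat C_\alpha)\wedge1\big)\mathbf 1\{R^o\le B\}\Big]\le C_\alpha(1+B)^2\left\{\nu+\frac{\beta}{\varepsilon_2}+\frac{1+H_P(t_n)}{n\varepsilon_2}\right\},$$
*where $t_n=n^{-1/2}+(n\varepsilon_2)^{-1}$.*

The number $B$ is not an input to the algorithm. The dimension enters only through $\nu$, so the bound is dimension-free for linear models with Gaussian noise.

For the rest of this section, fix the ERM problem. Run Algorithm 2 with pure noise and $\varepsilon_1=\varepsilon_2=\varepsilon/2$, where $\varepsilon\le1$. The procedure is then $\varepsilon$-DP.

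**Corollary 4.** *Let $P$ be any distribution.*

1. *If $n\varepsilon\to\infty$, then $\Delta(\widehat C_\alpha)=O_P(1/(n\varepsilon))$ for Lebesgue-almost every $\alpha$.*
2. *If $\varepsilon\sqrt n\to\infty$, then $\Delta(\widehat C_\alpha)=O_P(1/(\varepsilon\sqrt n))$ for every $\alpha$.*

For uniform rates, fix $\gamma\in[0,1]$, $h>0$, $0<u_0<\alpha\wedge p$ and $B_0\ge h+4\rho L^2/\lambda$. Let $\mathcal P_\gamma$ consist of the distributions with $Q(p)\le B_0$ and
$$|Q(u)-Q(u')|\le h|u-u'|^\gamma\quad\text{for distinct }u,u'\in[p-u_0,p+u_0].\tag{4}$$
Define
$$\psi_\gamma=\min\left\{(n\varepsilon)^{-\gamma},\ n^{-(1+\gamma)/2}\varepsilon^{-1}\right\}.$$

**Theorem 5.** *There are constants $c,C>0$, depending only on $\alpha,\gamma,h,u_0,B_0,d$ and $\rho L^2/\lambda$, such that the following hold whenever $C/n\le\varepsilon\le1$.*

1. *For every $P\in\mathcal P_\gamma$,*
$$\mathbb E\big[\Delta(\widehat C_\alpha)\wedge1\big]\le C\psi_\gamma .$$
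2. *For every $P\in\mathcal P_\gamma$, with probability at least $1-C/n$,*
$$\Delta(\widehat C_\alpha)\wedge1\le C\left(\sqrt{\frac{\log n}{n}}+\frac{\log n}{n\varepsilon}\right)^\gamma .$$
3. *Let $\widetilde C$ be any prediction set computed from $(\mathcal D_n,X_N)$ that is $(\varepsilon,\delta)$-DP in $\mathcal D_n$, with $\delta\le c\varepsilon$. Then*
$$\sup_{P\in\mathcal P_\gamma}\Pr\big(\Delta(\widetilde C)\ge c\psi_\gamma\big)\ge c.$$

Parts 1 and 3 identify $\psi_\gamma$ as the minimax rate. The lower bound holds for every ERM problem of Section 3.1 and imposes no coverage requirement. Thus distribution-free coverage, pure privacy and adaptation to $\gamma$ cost only a constant factor. Part 2 recovers (1) with failure probability $O(1/n)$, because $2\sqrt{\log n/n}\le\varepsilon+\log n/(n\varepsilon)$.

The change of rate at $\varepsilon=n^{-1/2}$ has a simple explanation. Privacy moves the threshold by about $1/\varepsilon$ ranks, for which (4) suggests the cost $(n\varepsilon)^{-\gamma}$. However, the population level of the oracle threshold is itself random on the scale $n^{-1/2}$. When $\varepsilon>n^{-1/2}$, only the average slope of $Q$ over that window matters, and this slope is $O(n^{(1-\gamma)/2})$. Theorem 11 proves that the averaging persists for dependent in-sample scores.

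**Remark 6.** The improvement also holds under the hypotheses of Wu et al. Suppose the vector of oracle scores is within total variation $\xi_{TV}$ of an i.i.d. sample from $F$, and that $F^{-1}$ satisfies the conditions imposed on $Q$. Then, with no condition on $Q$,
$$\Pr\big(\Delta(\widehat C_\alpha)>t\big)\le C\psi_\gamma/t+\xi_{TV},\qquad 0<t<1,$$
and part 2 holds with failure probability $C/n+\xi_{TV}$.

Finally, the slower rates of earlier constructions are real. Differential CP, the procedure that DPCP privatizes, takes as its radius the in-sample score of rank $\lceil(1-\alpha_1)N\rceil$.

**Proposition 7.** *Let $\gamma>0$, and suppose $\mu(x_0;\cdot)\equiv0$ for some $x_0$, as for a linear model at the origin. There is a fixed $P\in\mathcal P_\gamma$ with the following properties.*

1. *If $\varepsilon_1\le1$ and $\varepsilon_1\sqrt n\to\infty$, differential CP has $\Pr(\Delta\ge c\varepsilon_1^\gamma)\to1$ for some $c>0$.*
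2. *Suppose a fixed positive fraction of the data is reserved for training. An interval centered at the fitted value, whose radius is a possibly randomized function of the calibration scores, has $\liminf_n\Pr(\Delta\ge cn^{-\gamma/2})\ge1/2$ for some $c>0$.*

At constant $\varepsilon$, bracketed DPCP therefore improves on the worst-case error of split CP, private or not, by a factor of order at least $\sqrt n$.

## 5 Discussion

We have found the optimal rate at which a private prediction interval can reproduce the full-data conformal oracle in regularized ERM. A single procedure attains it for all Hölder exponents while keeping finite-sample coverage.

Several questions remain. Optimality is established in $n$ and $\varepsilon$, but not in $d$ or $\lambda$. The constants are not optimized: the last margin $m_1$ is about $100/\varepsilon_2$, and we have not evaluated the method numerically. The interval equals $\mathbb R$ with positive probability, which is why the expected error is truncated. Finally, the efficiency analysis uses uniform stability and does not cover general nonconvex training.

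## Appendix A. Guarantees for Bracketing and Stable Scores

We state the auxiliary results first and then prove them. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Constants may change from line to line.

### A.1 Statements

The first lemma collects standard consequences of strong convexity (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010).

**Lemma 8.** *Adding one observation moves $\hat\vartheta$ by at most $\tau/2$, and hence moves every prediction by at most $\beta$. Replacing one observation moves $\hat\vartheta_n$ by at most $\tau$. Moreover, $\Xi=L\|\hat\vartheta_N-\vartheta^*\|$ satisfies*
$$\Pr\big(\Xi>(3+s)\beta\sqrt n\big)\le e^{-s^2/2},\qquad s\ge0.$$

The next lemma bounds the error of Algorithm 1 by the spreads $W(m)=v_{(r+m)}-v_{(r-m)}$.

**Lemma 9.** *There is a nonnegative integer variable $\bar T$, whose law depends only on $(n,\varepsilon_2)$ and has mean at most $2/\varepsilon_2$, with the following property. For every input, a run of Algorithm 1 determines a nonnegative integer $T$, stochastically dominated by $\bar T$, such that*
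$$\hat q\ge v_{(r-T)},\qquad |\hat q-v_{(r)}|\le2\sum_{j=1}^K4^{1-j}W(2m_j+T)+\frac1n .\tag{5}$$
*In addition, $|\hat q-v_{(r)}|\le W(3m_0)+1/n$ with probability at least $1-1/n$.*

We need a second-moment generalization bound, due up to constants to Feldman and Vondrák (2018). Let $P_n$ be the empirical law of $\mathcal D_n$.

**Lemma 10.** *Suppose the functions $g_{\mathcal D}$ take values in a fixed interval of length $w$ and change by at most $2\beta$ in supremum norm when one entry of $\mathcal D$ is replaced. Then*
$$\|(P_n-P)g_{\mathcal D_n}\|_2\le8\beta+w/\sqrt n.$$

The key result is the following spacing inequality. For independent samples, Boucheron and Thomas (2012) bound the fluctuations of an order statistic by its spacings. We need the opposite direction, for dependent scores.

**Theorem 11.** *Let $f_{\mathcal D}$ be real-valued functions, defined for datasets of sizes $n$ and $N$ and symmetric in $\mathcal D$. Suppose deleting one of $N$ observations changes $f_{\mathcal D}$ by at most $\beta\ge0$ in supremum norm. For i.i.d. data, put $S_i=f_{\mathcal D_N}(Z_i)$. If $0<\kappa\le j/N\le1-\kappa$, then for every $s_0\in\mathbb R$,*
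$$\mathbb E\big[S_{(j+1)}-S_{(j)}\big]\le C_\kappa\left(\beta+\frac{\|S_{(j)}-s_0\|_4+\|S_{(j+1)}-s_0\|_4}{\sqrt n}\right),$$
*where $C_\kappa$ depends only on $\kappa$.*

We apply this to the normalized oracle scores.

**Lemma 12.** *Let $S_i=\phi(R(Z_i,\hat\vartheta_N))$ and $V(m)=S_{(k+m)}-S_{(k-m)}$. For every integer $m\ge1/\varepsilon_2$,*
$$\mathbb EV(m)\le C_\alpha\,m\left(\beta+\frac{1+H_P(t_n)}n\right).$$

### A.2 Proofs

**Proof of Lemma 8.** Let $F$ be $\lambda$-strongly convex and $g$ convex and $G$-Lipschitz. Let $\vartheta$ minimize $F$ and $\vartheta'$ minimize $F+g$. Adding the two strong convexity inequalities gives $\lambda\|\vartheta-\vartheta'\|^2\le g(\vartheta)-g(\vartheta')$, so
$$\|\vartheta-\vartheta'\|\le G/\lambda .\tag{6}$$
Taking $G=\rho L/n$ proves the claim about additions. A replacement is an addition followed by a deletion.

For the last claim, subtract $\ell_z(0)$ from each loss. We have $\mathbb EJ(\hat\vartheta_n;\mathcal D_n)\le\mathbb EJ(\vartheta^*;\mathcal D_n)=J_P(\vartheta^*)$. Strong convexity of $J_P$ then gives
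$$\frac\lambda2\,\mathbb E\|\hat\vartheta_n-\vartheta^*\|^2\le\mathbb E\big[J_P(\hat\vartheta_n)-J(\hat\vartheta_n;\mathcal D_n)\big]=\mathbb E\big[\ell_{Z_N}(\hat\vartheta_n)-\ell_{Z_1}(\hat\vartheta_n)\big]\le\rho L\tau .$$
The last step exchanges $Z_1$ and $Z_N$ in the second term. Thus $L\|\hat\vartheta_n-\vartheta^*\|$ has mean at most $2\beta\sqrt n$ and bounded differences $2\beta$. Apply McDiarmid's inequality and $L\|\hat\vartheta_N-\hat\vartheta_n\|\le\beta$. $\square$

**Proof of Lemma 9.** Let $s_j$ be the larger of the penalties of the two cells drawn at stage $j$. A cell containing $\Pi_Iv_{(l)}$ has penalty zero. Therefore, given the earlier stages, for $t\ge0$,
$$\Pr(s_j\ge m_j+t)\le2M_je^{-\eta_j(m_j+t)/4}\le2\cdot4^{-j-2}e^{-\eta_jt/4}.\tag{7}$$
Set $T=\max_j(s_j-m_j)_+$. For integers $t\ge1$, define
$$\Pr(\bar T\ge t)=\sum_{j=0}^K2\cdot4^{-j-2}e^{-\eta_jt/4}.$$
This is at most $1/6$ and decreases to zero, so it is a valid tail function. By (7), $\bar T$ dominates $T$, and
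$$\mathbb E\bar T\le\sum_{j\ge0}2\cdot4^{-j-2}\frac4{\eta_j}=\sum_{j\ge0}\frac{2^{-j}}{\varepsilon_2}=\frac2{\varepsilon_2}.$$

Suppose stage $j$ changes $I=[a,b]$ into $I'=[a',b']\subseteq I$. The cells drawn for $r+m_j$ and $r-m_j$ give, respectively,
$$b'\ge\Pi_Iv_{(r+m_j-s_j)}\ge b\wedge v_{(r-T)},\qquad a'\le\Pi_Iv_{(r-m_j+s_j)}\le a\vee v_{(r+T)}.$$
By induction, the final interval $I_f$ satisfies
$$v_{(r-T)}\le\hat q\le v_{(r+T)}+|I_f|.$$

Both cells have $c^-\le\Pi_Iv_{(r+m_j+s_j)}$ and $c^+\ge\Pi_Iv_{(r-m_j-s_j)}$. Hence
$$I'\subseteq\Big[\Pi_Iv_{(r-m_j-s_j)}-\frac{|I|}{M_j},\ \Pi_Iv_{(r+m_j+s_j)}+\frac{|I|}{M_j}\Big].\tag{8}$$
For $j\ge1$ this gives $|I'|\le W(2m_j+T)+|I|/4$. Iterating over $j=K,\dots,1$,
$$|I_f|\le\sum_{j=1}^K4^{1-j}W(2m_j+T)+4^{-K}.$$
Since $W(T)\le W(2m_1+T)$ and $4^{-K}\le1/n$, we obtain (5).

Finally, (7) gives $\Pr(s_0\ge2m_0)\le1/n$. The intervals are nested, so (8) at stage $0$ proves the last claim. $\square$

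**Proof of Lemma 10.** We use the decomposition of Bousquet et al. (2020). Let $\mathcal D^i$ be $\mathcal D_n$ with $Z_i$ replaced by an independent copy, and put
$$\xi_i=\mathbb E\big[g_{\mathcal D^i}(Z_i)-Pg_{\mathcal D^i}\mid\mathcal D_n\big].$$
Then $n^{-1}\sum_i\xi_i$ is within $4\beta$ of $(P_n-P)g_{\mathcal D_n}$.

Write $\mathbb E_i$ for integration over $Z_i$. We have $|\xi_i|\le w$, $\mathbb E_i\xi_i=0$, and $|\xi_i-\mathbb E_l\xi_i|\le4\beta$ for $l\ne i$. For $l\ne i$ it follows that
$$\mathbb E\xi_i\xi_l=\mathbb E\big[(\xi_i-\mathbb E_l\xi_i)(\xi_l-\mathbb E_i\xi_l)\big]\le16\beta^2 .$$
Thus $\|n^{-1}\sum_i\xi_i\|_2\le4\beta+w/\sqrt n$. $\square$

**Proof of Theorem 11.** Fix a deterministic interval $I=[u,u+w]$ and put
$$\Gamma=\Pi_IS_{(j+1)}-\Pi_IS_{(j)},\qquad \mathcal E=\{S_{(j+1)}>u-\beta\}.$$
We first show that
$$\mathbb E\Gamma\le C_\kappa\big(\beta+w/\sqrt n\big)\sqrt{\Pr(\mathcal E)}.\tag{9}$$

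**Step 1: A bounded leave-one-out statistic.** Let $x_i=\Pi_IS_i$, and let $\bar x$ be their mean. Let $A^-$ be the mean of the $j$ smallest and $A^+$ the mean of the other $N-j$.

For each $i$, let $y^i_{(1)}\le\dots\le y^i_{(n)}$ be the ordered values of $\Pi_If_{\mathcal D_N\setminus Z_i}(Z_l)$, $l\ne i$. Let $A_i^-$ be their mean over ranks $1,\dots,j$, and $A_i^+$ their mean over ranks $j,\dots,n$. Since $A_i^-\le y^i_{(j)}\le A_i^+$, we can define $\Psi_i\in[0,1]$ by
$$y^i_{(j)}=(1-\Psi_i)A_i^-+\Psi_iA_i^+,\tag{10}$$
with $\Psi_i=0$ when $A_i^-=A_i^+$. Note that $\Psi_i$ does not depend on $Z_i$.

Outside $\mathcal E$, the $j$-th smallest unprojected leave-one-out score is at most $S_{(j+1)}+\beta\le u$. There $y^i_{(j)}=A_i^-=u$, so $\Psi_i=0$ for all $i$. Also $\Gamma=0$ outside $\mathcal E$.

**Step 2: The spacing as an empirical covariance.** Stability and interlacing give $x_{(l)}-\beta\le y^i_{(l)}\le x_{(l+1)}+\beta$. Averaging over the relevant ranks,
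$$|A_i^\pm-A^\pm|\le b:=\beta+\frac{w}{\kappa N}.$$
Let $\mathcal L$ index the $j$ smallest $x_i$, with ties broken arbitrarily. After $x_i$ is deleted, the $j$-th smallest value is $x_{(j+1)}$ if $i\in\mathcal L$ and $x_{(j)}$ otherwise. This value is within $\beta$ of $y^i_{(j)}$. Substituting in (10),
$$(A^+-A^-)\Psi_i=x_{(j)}-A^-+\Gamma\,\mathbf 1\{i\in\mathcal L\}+e_i,\qquad|e_i|\le2b.\tag{11}$$
With $p_j=j/N$, we have
$$\frac1N\sum_{i\in\mathcal L}(\bar x-x_i)=p_j(1-p_j)(A^+-A^-)$$
and
$$\frac1N\sum_i|\bar x-x_i|\le\frac2N\sum_i|x_i-x_{(j)}|\le2(A^+-A^-).$$
Multiply (11) by $(\bar x-x_i)/N$ and sum over $i$. The term $x_{(j)}-A^-$ drops out. Dividing by $A^+-A^-$ and using Step 1,
$$p_j(1-p_j)\Gamma\le\frac1N\sum_i\Psi_i(\bar x-x_i)+4b\,\mathbf 1_{\mathcal E}.\tag{12}$$
If $A^+=A^-$, all $x_i$ are equal and (12) is immediate.

**Step 3: The covariance as a generalization gap.** By symmetry, the average in (12) has expectation $\mathbb E[\Psi_N(\bar x-x_N)]$. Put $g=\Pi_If_{\mathcal D_n}$. Then $\bar x-x_N$ is within $2\beta$ of $(n/N)(P_ng-g(Z_N))$.

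Both $g$ and $\Psi_N$ are functions of $\mathcal D_n$, and $0\le\Psi_N\le\mathbf 1_{\mathcal E}$. Integrating over $Z_N$, and then applying the Cauchy–Schwarz inequality and Lemma 10,
$$\mathbb E[\Psi_N(\bar x-x_N)]\le\mathbb E\big[\Psi_N\big(|(P_n-P)g|+2\beta\big)\big]\le\sqrt{\Pr(\mathcal E)}\,\big(10\beta+w/\sqrt n\big).$$
Together with (12), this proves (9).

**Step 4: Summation over intervals.** Let $\Lambda=\beta+\|S_{(j)}-s_0\|_4+\|S_{(j+1)}-s_0\|_4$. We may assume $0<\Lambda<\infty$. Cover the line by $[s_0-2\Lambda,s_0+2\Lambda]$, the intervals $[s_0+2^l\Lambda,s_0+2^{l+1}\Lambda]$ for $l\ge1$, and their reflections about $s_0$. The spacing is the sum of the corresponding variables $\Gamma$.

By (9), the central interval contributes at most $C_\kappa(\beta+4\Lambda/\sqrt n)$. For the $l$-th interval on the right,
$$\Pr(\mathcal E)\le\Pr\big(S_{(j+1)}-s_0>2^{l-1}\Lambda\big)\le16^{1-l}.$$
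These intervals contribute at most
$$C_\kappa\sum_{l\ge1}4^{1-l}\big(\beta+2^l\Lambda/\sqrt n\big)\le4C_\kappa\big(\beta+\Lambda/\sqrt n\big).$$
For the intervals on the left, apply the same bound to $-f$ at rank $N-j$. $\square$

**Proof of Lemma 12.** Put $\kappa=(\alpha\wedge p)/2$ and $H=H_P(t_n)$. If $m\ge\kappa N/2$, the claim follows from $V(m)\le1$. Otherwise $1/N<\kappa/2$, and every rank $l$ with $|l-k|\le m$ satisfies $l/N\in[\kappa,1-\kappa]$.

On an enlarged probability space, write $R(Z_i,\vartheta^*)=Q(U_i)$ with i.i.d. uniform $U_i$. Order statistics are $1$-Lipschitz in the maximum norm, so
$$|S_{(l)}-\phi(Q(U_{(l)}))|\le\Xi,\qquad|R^o-Q(U_{(k)})|\le\Xi .\tag{13}$$
Take $s_0=\phi(Q(p))$. The definition of $H$ gives
$$|S_{(l)}-s_0|\le\Xi+H\big(|U_{(l)}-p|+t_n\big).$$
Since $m\ge1/\varepsilon_2$, we have $t_n\le n^{-1/2}+m/n$. Lemma 8 and (2) therefore give
$$\|S_{(l)}-s_0\|_4\le C\Big\{\beta\sqrt n+H\Big(\frac1{\sqrt n}+\frac mn\Big)\Big\},\qquad|l-k|\le m.$$
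If $m>\sqrt n$, the right side is at most $Cm(\beta+H/n)$, and we use it at $l=k\pm m$. If $m\le\sqrt n$, it is at most $C\sqrt n(\beta+H/n)$. Theorem 11 then bounds the mean of each of the $2m$ spacings in $V(m)$ by $C_\alpha(\beta+H/n)$. $\square$

## Appendix B. Proofs for Section 4

**Proof of Theorem 1.** Adjacent score vectors satisfy $v_{(l-1)}\le v'_{(l)}\le v_{(l+1)}$ for every integer $l$. For fixed $I$, each penalty therefore changes by at most one. Given the earlier outputs, each draw at stage $j$ is $\eta_j/2$-DP. The total budget is $\sum_j\eta_j\le\varepsilon_2$.

Given the released model, one observation affects only one score. Composition with the training step completes the proof. $\square$

**Proof of Theorem 2.** For part 1, we may assume $r\le N$. Let $R_i=R(Z_i,\tilde\vartheta)$. The scores $R_i'=R(Z_i,\hat\vartheta_N+\zeta)$, $i\le N$, are exchangeable, and $|R_i-R_i'|\le\beta$ by Lemma 8.

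For $1\le j\le n$, the event $R_N>\phi^{-1}(v_{(j)})+2\beta$ forces $R_N'$ to exceed at least $j$ of the other $R_i'$. Hence
$$\Pr\big(R_N>\phi^{-1}(v_{(j)})+2\beta\big)\le1-j/N.$$
This is also true, trivially, for $j\le0$ and $j=N$.

By Lemma 9, miscoverage implies this event at $j=r-T$, and the event grows with $T$. Apply stochastic domination conditionally on $(\mathcal D_N,\zeta)$. Since the law of $\bar T$ does not depend on them,
$$\Pr(Y_N\notin\widehat C_\alpha)\le\sum_{t\ge0}\Pr(\bar T=t)\Big(1-\frac{r-t}N\Big)\le1-\frac{r-2/\varepsilon_2}N\le\alpha .$$

For part 2, let $R_i=R(Z_i,\mathcal A(\mathcal D_n))$, $i\le N$. For $1\le j\le n$, let $\mathcal E_i$ be the event that $R_i$ exceeds at least $j$ of the other scores. Condition on $\mathcal D_N$ and apply DP to the training set in which $Z_i$ is replaced by $Z_N$. Taking expectations and exchanging $Z_i$ with $Z_N$ gives
$$\Pr(\mathcal E_N)\le e^{\varepsilon_1}\Pr(\mathcal E_i)+\delta.$$
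At most $N-j$ of these events occur. Averaging over $i\le N$,
$$\Pr(R_N>v_{(j)})\le e^{\varepsilon_1}(1-j/N)+\delta,$$
which again extends to all $j\le N$. The same domination argument bounds the miscoverage by $e^{\varepsilon_1}\alpha_1+\delta=\alpha$. $\square$

**Proof of Theorem 3.** If $r>N$, then $1/(n\varepsilon_2)>\alpha/2$ and the bound is trivial. Assume $r\le N$. Write $\Delta=\Delta(\widehat C_\alpha)$, and let $S_i$ and $V$ be as in Lemma 12.

**Step 1: From private scores to oracle scores.** Put
$$e=\max_{i\le N}|\mu(X_i;\tilde\vartheta)-\mu(X_i;\hat\vartheta_N)|,$$
so that $\mathbb E[e\mid\mathcal D_N]\le\nu+\beta$. Interlacing gives $S_{(l)}-e\le v_{(l)}\le S_{(l+1)}+e$ for every integer $l$. Let $m_*=r-k+1$, which lies in $[2/\varepsilon_2,4/\varepsilon_2]$. For all $m\ge0$,
$$W(m)\le V(m_*+m)+2e,\qquad|v_{(r)}-S_{(k)}|\le V(m_*)+e.\tag{14}$$

**Step 2: From thresholds to intervals.** On $\{R^o\le B\}$ we have $1-S_{(k)}\ge1/(1+B)$. If $|\hat q-S_{(k)}|\le1/(2+2B)$, then
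$$|\phi^{-1}(\hat q)-R^o|=\frac{|\hat q-S_{(k)}|}{(1-\hat q)(1-S_{(k)})}\le2(1+B)^2|\hat q-S_{(k)}|.$$
Otherwise the last expression exceeds one. The symmetric difference of two intervals has measure at most twice the distance between their centers plus twice the difference of their radii. So, on $\{R^o\le B\}$,
$$\Delta\wedge1\le2e+4\beta+4(1+B)^2|\hat q-S_{(k)}|.\tag{15}$$

**Step 3: Combination.** Combine (5), (14) and (15). The function $V$ is nondecreasing and determined by $\mathcal D_N$, so we may replace $T$ by $\bar T$ in conditional expectation. On $\{R^o\le B\}$,
$$\mathbb E[\Delta\wedge1\mid\mathcal D_N]\le C(1+B)^2\Big\{\nu+\beta+\frac1n+\sum_{j=1}^K4^{-j}\sum_{t\ge0}\Pr(\bar T=t)\,V(m_*+2m_j+t)\Big\}.\tag{16}$$
Take expectations and apply Lemma 12. Since $m_j\le Cj2^j/\varepsilon_2$ for $j\ge1$,
$$\sum_{j=1}^K4^{-j}\big(m_*+2m_j+\mathbb E\bar T\big)\le C/\varepsilon_2 .$$
The theorem follows. $\square$

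**Proof of Corollary 4.** By (2), (13) and Lemma 8, $R^o=O_P(1)$. Also $\nu+\beta/\varepsilon_2=O(1/(n\varepsilon))$.

The monotone function $Q$ has a finite derivative at almost every $p$. At any such point, $\sup_{t>0}H_P(t)<\infty$. At every $p$, we have $H_P(t_n)\le\sqrt n$. Both claims now follow from Theorem 3 and Markov's inequality. $\square$

**Proof of Theorem 5.** Note that $\psi_\gamma\asymp t_n^{\gamma-1}/(n\varepsilon)$ and $1/(n\varepsilon)\le\psi_\gamma\le1$.

**Part 1.** Condition (4) gives $H_P(t)\le ht^{\gamma-1}+1/u_0$. Take $B=B_0+h+1$. By (13), (2) and Lemma 8,
$$\Pr(R^o>B)\le\Pr(U_{(k)}>p+u_0)+\Pr(\Xi>1)\le Ce^{-cn}.$$
Theorem 3 gives the claim.

**Part 2.** Let $\omega=\sqrt{\log n/n}+\log n/(n\varepsilon)$. We may assume that $\omega$ is below a small constant, since otherwise the claim is trivial. Then $r\le N$. With $m=m_*+3m_0\le C\log n/\varepsilon$, the ranks $k\pm m$ lie in $\{1,\dots,N\}$.

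By Lemmas 8 and 9, (2), and the Gamma tail of $\|\zeta\|$, the following hold together with probability at least $1-C/n$:
$$|\hat q-v_{(r)}|\le W(3m_0)+\frac1n,\qquad e+\Xi\le C\omega,\qquad\max_l|U_{(l)}-l/N|\le\omega .$$
On this event, $|U_{(k\pm m)}-p|\le C\omega\le u_0$. Then (4) and (13) give $V(m)\le C\omega^\gamma$ and $R^o\le B$. Apply (14) and (15).

**Part 3.** We couple two samples that differ in $O(1/\varepsilon)$ entries but whose oracle intervals are far apart. The reduction through group privacy is standard; see Asi and Duchi (2020).

*Step 1: Two distributions.* Fix $x_0\in\mathcal X$. Let $\vartheta_0$ minimize $\Omega$, and put $y_0=\mu(x_0;\vartheta_0)+2\rho L^2/\lambda$. By (6), for every dataset and every $P$,
$$\mu(x_0;\hat\vartheta_N),\ \mu(x_0;\vartheta^*)\in[y_0-4\rho L^2/\lambda,\ y_0].$$
If all $X_i=x_0$ and all $Y_i\ge y_0$, the oracle interval therefore contains $[y_0,Y_{(k)}]$ and has right endpoint $Y_{(k)}$.

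Let $m=\lceil1/\varepsilon\rceil$, $\eta=2m/N$ and $w=2(n^{-1/2}+m/n)$. For $n\varepsilon$ large enough, $w\le\alpha$ and $k+m\le N$. Define the nondecreasing function
$$g(u)=\frac h2\,w^{\gamma-1}\,\Pi_{[0,2w]}(u-p+w),\qquad u\in\mathbb R.$$
It takes values in $[0,h]$ and satisfies
$$|g(u)-g(u')|\le\frac h2w^{\gamma-1}\min\{|u-u'|,2w\}\le h|u-u'|^\gamma .$$
For i.i.d. uniform $U_i$, let $U_i'=U_i+\mathbf 1\{U_i\le\eta\}$, which is uniform on $(\eta,1+\eta)$. Set
$$X_i=x_0,\qquad Y_i^0=y_0+g(U_i),\qquad Y_i^1=y_0+g(U_i').$$
The two population score quantile functions are $g(u)$ and $g(u+\eta)$, each shifted by a constant in $[0,4\rho L^2/\lambda]$. Both laws thus belong to $\mathcal P_\gamma$.

*Step 2: Separation.* Let $G=\#\{i\le N:U_i\le\eta\}$. Consider the event
$$\mathcal E=\Big\{m\le G\le8m,\quad U_{(k+m)}-U_{(k)}\ge\frac m{10N},\quad\max_l|U_{(l)}-l/N|\le\frac2{\sqrt N}\Big\}.$$
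The count $G$ has mean $2m$ and variance at most $2m$. Cantelli's inequality gives
$$\Pr(G<m)\le\frac{2m}{2m+(m+1)^2}\le\frac13,$$
and Markov's inequality gives $\Pr(G>8m)\le1/4$. The spacing has the law of $U_{(m)}$, and $\Pr(U_{(m)}\le t)\le Nt/m$. Together with (2),
$$\Pr(\mathcal E)\ge1-\tfrac13-\tfrac14-\tfrac1{10}-2e^{-8}\ge0.3 .$$

On $\mathcal E$, we have $U'_{(k)}\ge U_{(k+m)}$, and both $U_{(k)}$ and $U_{(k+m)}$ lie in $[p-w,p+w]$. The two oracle intervals $C^0,C^1$ therefore satisfy
$$\operatorname{Leb}(C^0\triangle C^1)\ge Y^1_{(k)}-Y^0_{(k)}\ge\frac{hw^{\gamma-1}m}{20N}=:2a,\qquad a\ge c\psi_\gamma .$$

*Step 3: Privacy.* Fix a realization of the $U_i$ in $\mathcal E$. For $b\in\{0,1\}$, let $\pi_b$ be the probability that the procedure, run on sample $b$, returns a set at distance at least $a$ from $C^b$. No set is at distance less than $a$ from both oracles.

The training sets differ in at most $G\le16/\varepsilon$ entries. By (3),
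$$\pi_1\ge e^{-16}(1-\pi_0)-16\delta/\varepsilon .$$
If $\delta\le e^{-16}\varepsilon/32$, then $\pi_0+\pi_1\ge e^{-16}/2$. Integrating over $\mathcal E$ shows that $\Pr(\Delta(\widetilde C)\ge a)\ge0.3\,e^{-16}/4$ under at least one of the two laws. $\square$

**Proof of Remark 6.** Take $B=B_0+h+1$, and let $\Phi$ denote the right side of (16). Then
$$\Pr(\Delta>t)\le\mathbb E\min\big\{1,\ \Phi/t+\mathbf 1\{R^o>B\}\big\}.$$
The integrand is a $[0,1]$-valued function of the oracle scores. Replacing their law by the i.i.d. law changes its mean by at most $\xi_{TV}$. Under the i.i.d. law, the proof of Lemma 12 applies with $Q=F^{-1}$, $\Xi=0$ and stability constant zero. As in part 1 above, the mean is then at most $C\psi_\gamma/t$.

In the proof of part 2, the bounds on $e$ and $|\hat q-v_{(r)}|$ hold conditionally on any dataset. The remaining event, $\{V(m)\le C\omega^\gamma,\ R^o\le B\}$, depends only on the oracle scores. It transfers from the i.i.d. law at cost $\xi_{TV}$. $\square$

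**Proof of Proposition 7.** Take $X=x_0$ and $Y=Q(U)$, with $U$ uniform and
$$Q(u)=\frac h2\big(1+\operatorname{sgn}(u-p)|u-p|^\gamma\big).$$
This law belongs to $\mathcal P_\gamma$. Every fitted value is zero, every score equals its response, and $R^o=Q(U_{(k)})=Q(p)+O_P(n^{-\gamma/2})$.

For part 1, note that $\alpha-\alpha_1\ge\alpha(1-e^{-\varepsilon_1})\ge\alpha\varepsilon_1/2$. By (2), the differential CP radius is at least $Q(p+\alpha\varepsilon_1/4)$ with probability tending to one. Since $n^{-\gamma/2}=o(\varepsilon_1^\gamma)$, the claim follows.

For part 2, the representation of Bahadur (1966) gives
$$A:=\sqrt N(U_{(k)}-p)=\frac1{\sqrt N}\sum_{i\le N}\big(p-\mathbf 1\{U_i\le p\}\big)+o_P(1).$$
Split the normalized sum into its training part $A_1$ and the remainder $A_2$. Then $A_1$ has a nondegenerate normal limit and is independent of the pair formed by $A_2$ and the reported radius.

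Choose $M$ with $\limsup_n\Pr(|A|>M)\le1/4$. We have
$$N^{\gamma/2}(R^o-Q(p))=\frac h2\operatorname{sgn}(A)|A|^\gamma,$$
and this function of $A$ has slope bounded away from zero on $[-M,M]$. The event $\{|A|\le M,\ \Delta<cn^{-\gamma/2}\}$ therefore confines $A$ to an interval of length $O(c)$ determined by the radius. By the independence and asymptotic normality of $A_1$, its limiting upper probability is $O(c)$. Choose $c$ so that this is at most $1/4$. $\square$
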